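# Meta-learning Thompson sampling from fewer episodes than the prior has parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learner faces a sequence of short $K$-armed bandit episodes whose mean rewards are drawn from an unknown correlated Gaussian prior. How many episodes must it spend before Thompson sampling with the learned prior is indistinguishable from Thompson sampling with the true one? The existing guarantee estimates the prior in total variation and uses order $K^4$ episodes. We prove that the answer is $K^{2-\lambda+o(1)}$, where the prior variances are at most one and $\lambda\in(0,1)$ is a lower bound on the eigenvalues of the covariance. The covariance is otherwise arbitrary, so this is polynomially fewer episodes than there are parameters. The upper bound also controls reward and extends to $k$-shot Thompson sampling. The matching lower bound holds for every adaptive meta-learner.

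Two more demanding goals cost strictly more. Competing with the Bayes-optimal policy takes $\tilde\Theta(K^2)$ episodes already at horizon two, and estimating the prior in total variation takes $\Theta(K^4)$.

## 1 Introduction

Thompson sampling can use correlations in its prior to learn about many arms from a few pulls. In meta-learning, these correlations must themselves be learned from earlier episodes. This is expensive when episodes are short, because an episode of two pulls carries information about only one pair of arms.

Simchowitz et al. [STK+21] gave a general recipe. They showed that priors which are close in total variation induce close trajectory distributions, so it suffices to estimate the prior in that distance. For a Gaussian prior with unknown covariance, their estimator uses order $K^4$ episodes. But total variation accounts for every feature of the prior, and Thompson sampling only asks which arm is best. This suggests a question:

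> *How many episodes are needed before Thompson sampling with a learned prior behaves like Thompson sampling with the true prior?*

One might guess $K^2$, the number of covariance entries. One might also guess $K$ up to logarithms, since a covariance with bounded diagonal is entrywise close to one of logarithmic rank. We show that every exponent strictly between $1$ and $2$ occurs, and that the smallest eigenvalue of the covariance determines which.

### 1.1 Our Contributions

We consider Gaussian priors with variances at most $1$ and covariance $\Psi\succeq\lambda I$. For fixed horizon and fixed small accuracy, the episode counts are as follows. The last two rows assume bounded prior means.

| Goal | Episodes | Upper bound | Lower bound |
|---|---|---|---|
| Imitate Thompson sampling | $K^{2-\lambda+o(1)}$ | Theorem 3.3 | Theorem 3.4 |
| Compete with the Bayes-optimal policy | $\tilde\Theta(K^2)$ | Theorem 4.1 | Theorem 4.1 (horizon 2) |
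| Estimate the prior in total variation | $\Theta(K^4)$ | [STK+21] | Theorem 4.2 |

**The Cost of Imitation.** Our main result is the first row. The meta-learner uses two pulls per episode, and it never pulls most pairs of arms together. Its output is a Gaussian prior under which Thompson sampling generates nearly the oracle's distribution over entire trajectories, and therefore nearly the oracle's reward.

**Sensitivity to Sparse Errors.** The upper bound rests on a sensitivity inequality that tolerates errors of constant size in polynomially many entries of every row of the covariance. Which entries may be wrong depends on the unknown prior. We find a safe choice by an adaptive weight-doubling procedure, and certify it with Ehrhard's inequality.

**Limits of the Generic Recipe.** The last row shows that no better estimator or exploration strategy can remove the quartic dependence from the total variation recipe.

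### 1.2 Related Work

**Meta-Learning and Prior Sensitivity.** The closest work is [STK+21], whose setting, $k$-shot algorithm and trajectory criterion we adopt. To our knowledge, its $K^4$ bound is the best previous guarantee for this criterion when the covariance is unknown and episodes are much shorter than $K$. The Gaussian results of [KKZ+21, BKZS21] take the covariance as known. The methods of [BSZ22, PPM22] learn it, but explore every direction within each episode, which here requires a horizon of at least $K$. The bounds of [LL16, CNRZ24] concern regret under a wrong prior, and do not give closeness to the oracle's behavior.

**Gaussian Maxima.** Comparing Gaussian maxima by interpolation under small entrywise errors is standard [CCK15], and a lower bound on the eigenvalues is known to sharpen it [CCK23]. The principle that sparse correlations do not affect extremes goes back to [Ber64]. Our hard instance uses the freezing phenomenon of the generalized random energy model [Der85]. Menet et al. [MHKK25] approximate the law of a Gaussian argmax without its correlations, and show by example that exact evaluation needs the full covariance.

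**Reading Few Entries of a Matrix.** Positive semidefinite matrices admit low-rank approximation from few entries [MW17]. Our estimation subroutine combines matching pursuit [MZ93] with random landmarks, in the spirit of [BBV06]. Weight doubling is a familiar device [Cla95]. The counting step of our lower bound is the usual one for same-cluster and kernel queries [MS17, FWY19].

## 2 Setting and Notation

**Gaussian Bandits.** Fix known constants $\lambda\in(0,1)$ and $\sigma>0$. Let $K\ge3$ and $H\ge2$, and define the convex set
$$\Theta_\lambda=\{\theta=(\nu,\Psi):\ \nu\in\mathbb R^K,\ \Psi\succeq\lambda I,\ \Psi_{jj}\le1\text{ for all }j\}.$$
In an episode, $\mu$ is drawn from $P_\theta=\mathcal N(\nu,\Psi)$. At each step $h\le H$, the learner pulls an arm $a_h$ and observes $r_h\sim\mathcal N(\mu_{a_h},\sigma^2)$. We write $\tau_h$ for the first $h$ actions and rewards, $P_{\theta,\mathsf{alg}}$ for the law of $(\mu,\tau_H)$, and $R(\theta,\mathsf{alg})$ for the expected total reward.

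**Algorithms.** At each step, $k\text{-TS}(\theta)$ draws $k$ independent vectors from the posterior under $P_\theta$ and pulls the arm holding the largest sampled entry. Thompson sampling is the case $k=1$.

**Meta-Learning and Imitation.** A meta-learner plays $T$ episodes, each with a fresh $\mu\sim P_\theta$, in any adaptive way. It then outputs a policy $\mathsf{alg}$. The *imitation error* of this policy is
$$D(\theta,\mathsf{alg})=\mathrm{TV}\big(P_{\theta,k\text{-TS}(\theta)}\,\|\,P_{\theta,\mathsf{alg}}\big).$$
This is the quantity bounded in [STK+21, Proposition 3.4].

**Further Notation.** Constants $C,c>0$ depend only on $(\lambda,\sigma)$ unless stated otherwise, and may change between lines. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. Put $\rho=\sqrt{1-\lambda}$, $M=\max_j\mu_j$ and $a^\star=\arg\max_j\mu_j$. We always decompose
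$$\mu=X+\sqrt\lambda\,Z,\qquad X\sim\mathcal N(\nu,\Psi-\lambda I),\quad Z\sim\mathcal N(0,I)\ \text{ independent}.$$
For a level $x\in\mathbb R$, let
$$g_j^x=P(\mu_j\ge x\mid X)=\bar\Phi\big((x-X_j)/\sqrt\lambda\big).$$
A *weight vector* is any $w\in[1/K,2]^K$. We write $w(S)=\sum_{j\in S}w_j$ and $|w|=\sum_jw_j$.

## 3 Imitating Thompson Sampling

We begin with the simplest form of the result. Let $T^\star$ be the least $T$ for which some meta-learner achieves imitation error at most $\varepsilon$ with probability at least $3/4$, for every $\theta\in\Theta_\lambda$.

**Corollary 3.1.** *Let $K\to\infty$. Suppose that $\varepsilon\le1/8$ and that $H$, $k$ and $1/\varepsilon$ are all $K^{o(1)}$. Then*
$$T^\star=K^{2-\lambda+o(1)}.$$

This follows from Theorems 3.3 and 3.4 below. The intuition for the exponent is as follows. Among $K$ comparable arms, the best has mean about $\sqrt{2\log K}$. A fraction $\lambda$ of this height comes from the private term $\sqrt\lambda Z_j$, and a private term that large has probability about $K^{-\lambda}$. So a group of far fewer than $K^\lambda$ arms rarely supplies two contenders, however correlated its members are. Larger groups do matter, and finding their members requires comparing each arm with about $K^{1-\lambda}$ others.

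### 3.1 Sensitivity to Sparse Errors

For a general prior the arms are not comparable, so we measure sparsity with weights.

**Definition 3.1 (Closeness).** Given $\theta,\theta'\in\Theta_\lambda$ and $\delta\in(0,1)$, call a pair $(i,j)$ *bad* if $|\Psi_{ij}-\Psi'_{ij}|>\delta$. Let $B_i$ be the set of bad partners of $i$. We say that $\theta'$ is *$(w,\delta)$-close* to $\theta$ if $\|\nu-\nu'\|_\infty\le\delta$ and, for every $i$, we have $i\notin B_i$ and $w(B_i)\le\delta$.

In that case every $\theta_t=(1-t)\theta+t\theta'$ with $t\in[0,1]$ is also $(w,\delta)$-close to $\theta$.

**Definition 3.2 (Spread).** A prior $\theta$ is *$(w,\delta)$-spread* if there is a level $x$ such that
$$P_\theta(M<x)+P_\theta\Big(\sum_jg_j^x\,\mathbf 1\{g_j^x>w_j\}>\delta\Big)\le4\delta .$$

**Proposition 3.2.** *Let $\theta'$ be $(w,\delta)$-close to $\theta$.*

*(a) If every $\theta_t$ is $(w,\delta)$-spread, then $D(\theta,k\text{-TS}(\theta'))\le CkH^4\sqrt\delta\,\log K$.*

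*(b) If no pair is bad, then $D(\theta,k\text{-TS}(\theta'))\le CkH^3\delta\log K$.*

The proof is in Appendix A.

### 3.2 General Upper and Lower Bounds

**Theorem 3.3 (Upper Bound).** *Let $\varepsilon,\zeta\in(0,1)$ and $\ell_0=\log(kH\log(K)/\varepsilon)$. With either of the following numbers of episodes, a meta-learner can output $\hat\theta\in\Theta_\lambda$ such that $D(\theta,k\text{-TS}(\hat\theta))\le\varepsilon$ with probability at least $1-\zeta$, for every $\theta\in\Theta_\lambda$:*

*(a) $K^{2-\lambda}\exp\!\big(C\ell_0^{1/4}\log^{3/4}K+C\ell_0\big)\log^2(2/\zeta)$;*

*(b) $CK^2k^2H^6\varepsilon^{-2}\log^2(K)\log(K/\zeta)$.*

*On the same event,*
$$\big|R(\theta,k\text{-TS}(\theta))-R(\theta,k\text{-TS}(\hat\theta))\big|\le H\varepsilon\Big(\max_j\nu_j-\min_j\nu_j+C\sqrt{\log(K/\varepsilon)}\Big).$$

The exponent in (a) cannot be lowered, even if the means and variances are known and only the first action is to be imitated.

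**Theorem 3.4 (Lower Bound).** *For each $\eta\in(0,1-\lambda)$ there are $c>0$ and $K_0$, depending on $(\lambda,\eta)$, such that the following holds for $K\ge K_0$ and $k\le K^c$. Suppose that for every $\theta\in\Theta_\lambda$ with zero mean and unit variances, with probability at least $3/4$, a meta-learner outputs a policy whose first action is within $1/8$ of that of $k\text{-TS}(\theta)$ in total variation. Then*
$$T\ge\frac{K^{2-\lambda-\eta}}{32H^2}.$$

The proof is in Appendix D.1.

### 3.3 Proof of Theorem 3.3

The first ingredient says that closeness costs roughly $K|w|$ episodes.

**Lemma 3.1 (Estimation).** *There is a procedure $\mathsf{Fit}(w)$ that uses at most $CK|w|\delta^{-7}\log^2(K/(\delta\zeta))$ episodes and returns an element of $\Theta_\lambda$. With probability at least $1-\zeta$, this element is $(w,\delta)$-close to the true prior.*

It remains to find weights with $|w|\approx K^{1-\lambda}$ for which the whole segment from $\theta$ to $\hat\theta$ is spread. We would like to take $w_j\approx P_\theta(a^\star=j)^\lambda$, but these probabilities are what we are trying to learn. We break the circularity by capping each arm's influence at its current weight. Define
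$$y_j=\frac1K+\frac{w_jg_j^x}{w_j+g_j^x},\qquad Y=\sum_jy_j,\qquad q_j^x(\theta,w)=E_\theta\Big[\frac{y_j}{Y}\Big].\tag{3.1}$$
We call $q_j^x$ the *share* of arm $j$. The shares sum to one, and $q_j^x$ is nonincreasing in $w_i$ for $i\ne j$. They can be learned to small relative error whether or not the weights are adequate.

**Lemma 3.2 (Stability of Shares).** *If $\theta'$ is $(w,\delta)$-close to $\theta$, then for all $j$ and $x$,*
$$|\log q_j^x(\theta',w)-\log q_j^x(\theta,w)|\le C\delta\log K.$$

The shares in turn certify that the weights are adequate.

**Lemma 3.3 (Certificate).** *There is a constant $C_0$ with the following property. Let $\delta=e^{-\ell}$ with $2\le\ell\le\log K$, and let $\Lambda=\exp(C_0\ell^{1/4}\log^{3/4}K)$. Let $\theta\in\Theta_\lambda$ and $x=\lfloor E_\theta M-\sqrt{2\ell}\rfloor$. If*
$$w_j\ge\min\{1,\ \Lambda\,q_j^x(\theta,w)^\lambda\}\quad\text{for every }j,$$
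*then $\theta$ is $(w,\delta)$-spread.*

These lemmas are proved in Appendices B and C. They lead to the following meta-learner.

> **Algorithm 1 (Weight Doubling).** Start with $w_j=1/K$ for all $j$, and with every arm active. Repeat:
>
> 1. Set $\hat\theta\leftarrow\mathsf{Fit}(w)$. On the first pass only, let $\mathcal X$ be the set of integers within $\sqrt{2\log K}+2$ of $\max_j\hat\nu_j$.
> 2. Permanently deactivate each active $j$ with $w_j\ge\min\{1,\ 4\Lambda\max_{x\in\mathcal X}q_j^x(\hat\theta,w)^\lambda\}$.
> 3. If no arm is active, return $\hat\theta$. Otherwise double $w_j$ for every active $j$.

*Proof of Theorem 3.3.* For (b), estimate every mean and covariance entry to accuracy $\delta/2$ as in Appendix C, and output any element of $\Theta_\lambda$ consistent with the estimates. This takes $CK^2\delta^{-2}\log(K/\zeta)$ episodes. Apply Proposition 3.2(b) with $\delta=\varepsilon/(CkH^3\log K)$.

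For (a), take $\delta=(\varepsilon/(CkH^4\log K))^2$ and $\ell=\log(1/\delta)$. For large $C$ we have $\ell\ge2$, the bound of Proposition 3.2(a) is at most $\varepsilon$, and the bound of Lemma 3.2 is at most $\log2$. Also $\ell_0\le\ell\le C\ell_0$. If $\ell>\log K$, then (a) follows from (b). Otherwise run Algorithm 1.

*Number of episodes.* There are at most $J=\lceil\log_2K\rceil+1$ passes. By concavity, each pass increases $|w|$ by
$$\sum_{j\text{ active}}w_j\le4\Lambda\sum_{x\in\mathcal X}\sum_jq_j^x(\hat\theta,w)^\lambda\le4\Lambda|\mathcal X|K^{1-\lambda}.$$
Hence $|w|\le C\Lambda K^{1-\lambda}\log^{3/2}K$ throughout. Run each call of $\mathsf{Fit}$ with failure probability $\zeta/J$. Lemma 3.1 then gives the count in (a).

*Accuracy.* Suppose that all calls succeed. Let $(\hat\theta,w)$ be the final values, and let $\theta_t=(1-t)\theta+t\hat\theta$. Take an arm $j$ with $w_j<1$, and let $(\theta^\circ,w^\circ)$ be the values at the pass in which it was deactivated. Then $w^\circ\le w$ and $w_j^\circ=w_j$. Lemma 3.2 and the monotonicity of shares give, for every $x\in\mathcal X$,
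$$q_j^x(\theta_t,w)\le2q_j^x(\theta,w)\le2q_j^x(\theta,w^\circ)\le4q_j^x(\theta^\circ,w^\circ).$$
Therefore $w_j\ge\Lambda q_j^x(\theta_t,w)^\lambda$.

The mean of $\theta_t$ is within $2\delta$ of the first estimate in every coordinate. So $\lfloor E_{\theta_t}M-\sqrt{2\ell}\rfloor\in\mathcal X$, by fact (G2) in Appendix A.1. By Lemma 3.3 every $\theta_t$ is $(w,\delta)$-spread, and Proposition 3.2(a) applies.

*Reward.* As in [STK+21], couple the two runs so that they share $\mu$ and differ only on an event $\mathcal E$ of probability at most $\varepsilon$. The expected rewards differ by at most
$$H\,E\big[\mathbf 1_{\mathcal E}\,(\max_j\nu_j-\min_j\nu_j+2\|\mu-\nu\|_\infty)\big].$$
With $v=\sqrt{2\log(K/\varepsilon)}$, we have $E[\mathbf 1_{\mathcal E}\|\mu-\nu\|_\infty]\le\varepsilon v+2K\varphi(v)\le\varepsilon(v+1)$. ∎

## 4 More Demanding Goals

A policy that looks ahead can profit from a single correlated pair of arms. A meta-learner that competes with it must find that pair.

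**Theorem 4.1.** *Restrict to priors in $\Theta_\lambda$ with $\|\nu\|_\infty\le1$. Then $K^2\,\mathrm{poly}(H,\log K,1/\varepsilon)$ episodes suffice to output, with probability at least $3/4$, a policy whose reward is within $\varepsilon$ of Bayes-optimal. For $H=2$, $\varepsilon\le c$ and large $K$, at least $cK^2$ episodes are necessary.*

Estimating the prior itself is harder still.

**Theorem 4.2.** *Let $\varepsilon\le c$ and let $K$ be large. Suppose that for every $\theta\in\Theta_\lambda$ with zero mean and unit variances, a meta-learner estimates $P_\theta$ to total variation $\varepsilon$ with probability at least $3/4$. Then $T\ge cK^4/(H^3\varepsilon^2)$.*

For fixed $H$, this matches [STK+21, Theorem 4.2] in both $K$ and $\varepsilon$. Both theorems are proved in Appendix D.

**Remark 1 (Comparison to [STK+21]).** Their estimate serves all $1$-Monte Carlo algorithms at once. That class contains, for every event $S$, the rule that draws one posterior sample and pulls arm $1$ if it lies in $S$ and arm $2$ otherwise. A prior that reproduces the first actions of all these rules is accurate in total variation. So $K^4$ is the correct cost of their uniform guarantee, and the savings in Theorem 3.3 come from the structure of Thompson sampling.

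## 5 Discussion

Our lower bound concerns the behavior of Thompson sampling. Theorem 3.3 also reduces the cost of matching its expected reward to $K^{2-\lambda+o(1)}$, but we have not shown that this is optimal when reward is the only goal.

The $o(1)$ in the exponent decays slowly, and we have not optimized the dependence on $H$ and $\varepsilon$. For horizons that are a large power of $K$, the bound of [STK+21] can be smaller. We count episodes only and make no claim about running time. It would be interesting to know whether the Monte Carlo knowledge gradient algorithm of [STK+21] is as cheap to imitate as Thompson sampling.

## References

[BBV06] M.-F. Balcan, A. Blum, S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 2006.

[Ber64] S. Berman. Limit theorems for the maximum term in stationary sequences. *Ann. Math. Statist.*, 1964.

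[BKZS21] S. Basu, B. Kveton, M. Zaheer, C. Szepesvári. No regrets for learning the prior in bandits. *NeurIPS*, 2021.

[Bor03] C. Borell. The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris*, 2003.

[BSZ22] H. Bastani, D. Simchi-Levi, R. Zhu. Meta dynamic pricing: Transfer learning across experiments. *Management Science*, 2022.

[CCK15] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields*, 2015.

[CCK23] V. Chernozhukov, D. Chetverikov, Y. Koike. Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Ann. Appl. Probab.*, 2023.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

[CNRZ24] T. Cai, H. Namkoong, D. Russo, K. Zhang. Active exploration via autoregressive generation of missing data. arXiv:2405.19466.

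[Der85] B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.*, 1985.

[DMR18] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[DMR20] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*, 2020.

[FWY19] M. Fernandez, D. Woodruff, T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. *ICML*, 2019.

[KKZ+21] B. Kveton, M. Konobeev, M. Zaheer, C. Hsu, M. Mladenov, C. Boutilier, C. Szepesvári. Meta-Thompson sampling. *ICML*, 2021.

[LL16] C.-Y. Liu, L. Li. On the prior sensitivity of Thompson sampling. *ALT*, 2016.

[MHKK25] N. Menet, J. Hübotter, P. Kassraie, A. Krause. LITE: Efficiently estimating Gaussian probability of maximality. arXiv:2501.13535.

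[MS17] A. Mazumdar, B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.

[MW17] C. Musco, D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.

[MZ93] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.*, 1993.

[PPM22] A. Peleg, N. Pearl, R. Meir. Metalearning linear bandits by prior update. *AISTATS*, 2022.

[STK+21] M. Simchowitz, C. Tosh, A. Krishnamurthy, D. Hsu, T. Lykouris, M. Dudík, R. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. arXiv:2107.01509.

## A Proof of the Sensitivity Bound

### A.1 Gaussian Facts

We use four standard facts.

**(G1) Tails.** For $u\ge0$, we have $\varphi(u+1)\le\bar\Phi(u)\le e^{-u^2/2}$. For all $u$, we have $\varphi(u)\le(1+u_+)\bar\Phi(u)$.

**(G2) Maxima.** For $\theta\in\Theta_\lambda$, we have $0\le E_\theta M-\max_j\nu_j\le\sqrt{2\log K}$. Each of the events $M>E_\theta M+v$ and $M<E_\theta M-v$ has probability at most $e^{-v^2/2}$ for $v\ge0$.

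**(G3) Interpolation.** Let $F$ be smooth and bounded, with bounded first and second derivatives. With $\Delta=\Psi'-\Psi$,
$$\frac d{dt}E_{\theta_t}F(X)=\sum_i(\nu_i'-\nu_i)E_{\theta_t}\partial_iF(X)+\frac12\sum_{i,j}\Delta_{ij}E_{\theta_t}\partial_{ij}F(X).$$
Note that $|\Delta_{ij}|\le2$ for $\theta,\theta'\in\Theta_\lambda$.

**(G4) Ehrhard's inequality** [Bor03]. Let $\gamma$ be standard Gaussian measure, let $S_0,S_1$ be closed sets of positive measure, and let $\alpha\in[0,1]$. Then
$$\Phi^{-1}\big(\gamma(\alpha S_0+(1-\alpha)S_1)\big)\ge\alpha\,\Phi^{-1}(\gamma(S_0))+(1-\alpha)\,\Phi^{-1}(\gamma(S_1)).$$

### A.2 Comparison under a Fixed Policy

Call a trajectory *clean* if no two of its arms form a bad pair.

**Lemma A.1.** *Fix a policy and $0\le h\le H$. Let $f=f(\tau_h,a^\star,M)$ satisfy $|f|\le1$ and vanish unless $\tau_h$ is clean. Then $|E_\theta f-E_{\theta'}f|$ is at most $CH^3\sqrt\delta\log K$ under the hypotheses of Proposition 3.2(a), and at most $CH^2\delta\log K$ under those of Proposition 3.2(b).*

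*Proof.* **Derivatives.** The function $\mu\mapsto E[f\mid\mu]$ is bounded and does not depend on the prior. Its Gaussian convolution $F(X)=E[f\mid X]$ therefore satisfies the conditions of (G3), with
$$\partial_iF=\lambda^{-1/2}E[fZ_i\mid X],\qquad\partial_{ij}F=\lambda^{-1}E\big[f\,(Z_iZ_j-\mathbf 1\{i=j\})\mid X\big].$$

Let $\mathcal D=\{a_1,\dots,a_h,a^\star\}$, and let $\mathcal G$ be generated by $X$, $\tau_h$, $a^\star$ and $(Z_j)_{j\in\mathcal D}$. Then $f$ is $\mathcal G$-measurable. The likelihood of $\tau_h$ involves only the pulled coordinates of $\mu$. Hence, given $\mathcal G$, the variables $Z_j$ with $j\notin\mathcal D$ are independent standard normals conditioned to lie below $u_j=(M-X_j)/\sqrt\lambda$. For these $j$,
$$E[Z_j\mid\mathcal G]=-\frac{\varphi(u_j)}{\Phi(u_j)},\qquad E[Z_j^2-1\mid\mathcal G]=-u_j\frac{\varphi(u_j)}{\Phi(u_j)}.$$

Put $L=1+\max\{2\sqrt{\log K},\|Z\|_\infty\}$. Put $e_j=1$ for $j\in\mathcal D$, and $e_j=\bar\Phi(u_j)+K^{-2}$ otherwise. We claim that
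$$|E[Z_j\mid\mathcal G]|\le2Le_j,\qquad|E[Z_j^2-1\mid\mathcal G]|\le2L^2e_j .$$
This is clear for $j\in\mathcal D$. For other $j$ we have $u_j\ge Z_j\ge1-L$. If $u_j\le L-1$, use $\varphi(u)/\Phi(u)\le2(1+|u|)\bar\Phi(u)$, which follows from (G1) and symmetry. If $u_j>L-1$, use $2\varphi(u_j)\le K^{-2}$ and $2u_j\varphi(u_j)\le LK^{-2}$.

Let $S=\sum_je_j\ge1$. Conditional independence and (G3) now give
$$\Big|\frac d{dt}E_{\theta_t}f\Big|\le C\,E_{\theta_t}\Big[|f|\,L^2\Big(\delta S^2+\sum_{(i,j)\text{ bad}}e_ie_j\Big)\Big].\tag{A.1}$$

**Moments.** The product $\prod_j\Phi(u_j)$ is the conditional distribution function of $M$ given $X$, evaluated at $M$. So $\Xi=-\sum_j\log\Phi(u_j)$ is a standard exponential variable. Since $\bar\Phi\le-\log\Phi$, we have $S\le H+2+\Xi$. Also $EL^8\le C\log^4K$. Thus
$$(E_{\theta_t}L^4S^4)^{1/2}\le CH^2\log K.\tag{A.2}$$
This proves the lemma when no pair is bad.

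**Bad pairs.** Let $x$ be a level that witnesses the spread of $\theta_t$. Let $\mathcal E_h$ be the event that at least one of the following holds:

1. $M<x$;
2. $\sum_jg_j^x\mathbf 1\{g_j^x>w_j\}>\delta$;
3. $a^\star$ is not pulled in $\tau_h$, but is a bad partner of an arm that is.

When (2) fails, every $i$ satisfies $\sum_{j\in B_i}g_j^x\le w(B_i)+\delta\le2\delta$. Given $(X,\tau_h)$, an unpulled arm $j$ has $\mu_j\ge x$ with probability $g_j^x$. So the probability that (3) holds while (1) and (2) fail is at most $2H\delta$. Hence
$$P_{\theta_t}(\mathcal E_h)\le4\delta+2H\delta\le4H\delta.\tag{A.3}$$

Suppose that $f\ne0$ and $\mathcal E_h$ fails. Then every bad pair has an endpoint outside $\mathcal D$. Moreover $\bar\Phi(u_j)\le g_j^x$ and $K^{-2}\le w_j$, so $\sum_{j\in B_i\setminus\mathcal D}e_j\le3\delta$ for every $i$. The sum over bad pairs in (A.1) is therefore at most $6\delta S$.

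On $\mathcal E_h$, that sum is at most $S^2$. By Cauchy–Schwarz, (A.2) and (A.3), the right side of (A.1) is at most $CH^2(\delta+\sqrt{H\delta})\log K$. Integrate over $t$. ∎

### A.3 Proof of Proposition 3.2

We use [STK+21, Lemma 3.4], which can be seen by coupling two runs until their actions first differ. It states that
$$D(\theta,k\text{-TS}(\theta'))\le\sum_{h=1}^HE_{\theta,k\text{-TS}(\theta)}\,d(\tau_{h-1}),$$
where $d(\tau)$ is the total variation distance between the two algorithms' next actions after $\tau$.

The action of $k$-TS is a function of $k$ independent posterior copies of $V=(a^\star,M)$. So $d(\tau)\le k\,d_V(\tau)$, where $d_V(\tau)=\mathrm{TV}(P_\theta(V\mid\tau)\,\|\,P_{\theta'}(V\mid\tau))$. Write $\tau=\tau_{h-1}$, let $S_\tau$ be the set on which the first posterior density exceeds the second, and put
$$f=\mathbf 1\{\tau\text{ clean}\}\big(\mathbf 1\{V\in S_\tau\}-P_{\theta'}(V\in S_\tau\mid\tau)\big).$$
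Run the fixed policy $k\text{-TS}(\theta)$ under both priors. Then $E_{\theta'}f=0$ and $E_\theta f=E_\theta[\mathbf 1\{\tau\text{ clean}\}\,d_V(\tau)]$. Lemma A.1 bounds the latter. Summing over $h$ proves (b), and bounds the contribution of clean trajectories in (a).

A trajectory first ceases to be clean when a new arm is pulled that is a bad partner of an earlier arm. The new arm is the best arm of one of $k$ samples from the true posterior. By (A.3) at $t=0$, this has probability at most $4kH\delta$ at each step. Trajectories that are not clean therefore contribute at most $4kH^3\delta$ to the sum. ∎

## B Properties of the Shares

### B.1 Proof of Lemma 3.2

Write $y_i=1/K+\psi(g)$, where $\psi(g)=w_ig/(w_i+g)$, $g=\bar\Phi(u)$ and $u=(x-X_i)/\sqrt\lambda$. We have $g\psi'\le\psi\le g$ and $g^2|\psi''|\le2\psi$. By (G1), $|dg/du|\le(1+u_+)g$ and $|d^2g/du^2|\le(1+u_+)^2g$.

The first two derivatives of $y_i$ in $X_i$ are thus at most $C(1+u_+)\psi$ and $C(1+u_+)^2\psi$ in absolute value. When $u>2\sqrt{\log K}$, both bounds are at most $C/K$. So in all cases
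$$|y_i'|\le\Gamma y_i,\qquad|y_i''|\le\Gamma^2y_i,\qquad\text{where }\Gamma=C\sqrt{\log K}.$$

Let $\pi_i=y_i/Y$ and $F=\pi_j$. Differentiating gives, for $i\ne l$,
$$|\partial_iF|\le\Gamma F(\mathbf 1\{i=j\}+\pi_i),\qquad|\partial_{ii}F|\le3\Gamma^2F(\mathbf 1\{i=j\}+\pi_i),$$
$$|\partial_{il}F|\le\Gamma^2F\big(2\pi_i\pi_l+\mathbf 1\{i=j\}\pi_l+\mathbf 1\{l=j\}\pi_i\big).$$
Since $Y\ge1$, we have $\pi_l\le y_l\le2w_l$. Hence, for every $i$ and every value of $X$,
$$\sum_l|\Delta_{il}|\pi_l\le\delta+4w(B_i)\le5\delta .$$
By (G3), $|\frac d{dt}E_{\theta_t}F|\le C\Gamma^2\delta\,E_{\theta_t}F$. Divide by $E_{\theta_t}F$ and integrate. ∎

### B.2 Proof of Lemma 3.3

Write $n=\log K$, $g_j=g_j^x$ and $q_j=q_j^x(\theta,w)$. The constants $C$ in this proof do not depend on $C_0$.

**Step 1: $Y$ is usually moderate.** By (G2), $P(M<x)\le\delta$ and $P(M>x')\le\delta$, where $x'=x+2\sqrt{2\ell}+1$. Since $P(M\le x'\mid X)\le\exp(-\sum_jg_j^{x'})$, it follows that $P(\sum_jg_j^{x'}>1)\le2\delta$.

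Let $d=(x'-x)/\sqrt\lambda\le C\sqrt\ell$. If $(x-X_j)/\sqrt\lambda\ge\sqrt{2n}$, then $g_j\le1/K$. Otherwise, integrating the bound on $\varphi/\bar\Phi$ in (G1) gives $g_j\le e^{d(1+\sqrt{2n}+d)}g_j^{x'}$. As $Y\le1+\sum_jg_j$, we obtain
$$P(Y>e^b)\le2\delta,\qquad\text{where }b=C\sqrt{\ell n}.\tag{B.1}$$
Note that $\max\{\ell,\sqrt n\}\le b\le Cn$.

We will show that for every $j$,
$$E\big[g_j\,\mathbf 1\{g_j>w_j,\ Y\le e^b\}\big]\le\delta^2q_j.\tag{B.2}$$
The shares sum to one, so (B.1), (B.2) and Markov's inequality give $P(\sum_jg_j\mathbf 1\{g_j>w_j\}>\delta)\le3\delta$. This proves the lemma.

**Step 2: Using the hypothesis.** Inequality (B.2) is trivial if $w_j\ge1$, so fix $j$ with $w_j<1$. Define
$$U=\frac{x-X_j}{\sqrt\lambda},\qquad s=\max\{0,\bar\Phi^{-1}(w_j)\},\qquad Q=\sqrt{2\log(1/q_j)}.$$
Then $g_j=\bar\Phi(U)$ and $\bar\Phi(s)\le w_j$. In particular, $g_j>w_j$ implies $U\le s$.

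By (B.1), $q_j\ge e^{-b}/(2K)$, so $Q\le C\sqrt n\le Cb$. The hypothesis gives $e^{-s^2/2}\ge w_j\ge\Lambda e^{-\lambda Q^2/2}$, that is, $\lambda Q^2-s^2\ge2\log\Lambda$. Therefore
$$\sqrt\lambda\,Q-s\ \ge\ \frac{\log\Lambda}{Q}\ \ge\ z_0:=\frac{\log\Lambda}{C\sqrt n}.$$
In particular $Q\ge z_0$. By choosing $C_0$ large, we can make $z_0^2$ any large constant multiple of $b$.

**Step 3: Moving toward typical values.** Fix $u\in[0,s]$. Put $z=\sqrt\lambda Q-u\ge z_0$ and $\kappa=\sqrt\lambda/\rho$. Suppose that $P(U\le u,\,Y\le e^b)$ is positive, and write it as $\bar\Phi(r)$. We claim that
$$P\big(U\le\sqrt\lambda Q,\ Y\le2e^b\big)\ge\bar\Phi(r'),\qquad\text{where }r'=(r+1-\kappa z)_+.\tag{B.3}$$

If $r\le0$, the left side is at least $1/2$ and the claim holds. So let $r>0$. Write $X$ as an affine image of a standard Gaussian vector, and in that vector's space consider the closed sets
$$S_1=\{U\le u,\ Y\le e^b\},\qquad S_0=\{X_j\ge\nu_j-\rho,\ Y\le e^b\}.$$
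Since $\mathrm{Var}(X_j)\le\rho^2$, we have $\gamma(S_0)\ge\Phi(1)-2\delta\ge1/2$. For the same reason, $P(U\le u)\ge\bar\Phi(r)$ forces $x-\sqrt\lambda u-\nu_j\le\rho r$.

Let $\alpha=\min\{1,\kappa z/(r+1)\}$. Every point of $\alpha S_0+(1-\alpha)S_1$ satisfies
$$X_j\ge x-\sqrt\lambda u-\alpha\rho(r+1)\ge x-\sqrt\lambda(u+z),$$
that is, $U\le\sqrt\lambda Q$. Each $y_i$ is a nonnegative increasing function of $X_i$ alone. Its value at a convex combination of two points is thus at most the sum of its values at those points. So every point of $\alpha S_0+(1-\alpha)S_1$ also has $Y\le2e^b$.

By (G4), this set has measure at least $\bar\Phi((1-\alpha)r)$. Since $(1-\alpha)r\le(1-\alpha)(r+1)=r'$, claim (B.3) follows.

**Step 4: Comparing exponents.** On the event in (B.3), $y_j\ge\frac12\min\{g_j,w_j\}\ge\frac12\bar\Phi(\sqrt\lambda Q)$. Therefore
$$e^{-Q^2/2}=q_j\ge\tfrac14e^{-b}\,\bar\Phi(\sqrt\lambda Q)\,\bar\Phi(r').$$
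By (G1) and $Q\le Cb$, this gives $(r'+1)^2\ge\rho^2Q^2-Cb$. Since $Q\ge z_0$, for large $C_0$ we conclude that $r'>0$. Hence
$$r=r'-1+\kappa z\ge\rho Q+\kappa z-Cb/Q .$$
As $\rho Q+\kappa z\le Q/\rho$, we get $r_+^2\ge(\rho Q+\kappa z)^2-Cb$. Now
$$u^2+(\rho Q+\kappa z)^2=(\sqrt\lambda Q-z)^2+(\rho Q+\kappa z)^2=Q^2+z^2/\rho^2 .$$
The cross terms cancel, which is the reason for the power $\lambda$ in the hypothesis. Using $\bar\Phi(r)\le e^{-r_+^2/2}$, we conclude that
$$e^{-u^2/2}\,P(U\le u,\ Y\le e^b)\le q_j\,e^{-z_0^2/2+Cb}\qquad\text{for all }u\in[0,s].\tag{B.4}$$

**Step 5: Integration.** Pointwise,
$$\bar\Phi(U)\mathbf 1\{U\le s\}\le\mathbf 1\{U\le0\}+\bar\Phi(s)\mathbf 1\{U\le s\}+\int_0^s\varphi(u)\mathbf 1\{U\le u\}\,du .$$
By (B.4), the left side of (B.2) is at most $(2+Q)\,q_j\,e^{-z_0^2/2+Cb}$. For large $C_0$ this is at most $e^{-2\ell}q_j=\delta^2q_j$. ∎

## C Estimation: Proof of Lemma 3.1

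**Single entries.** We use a difference estimator, as in [STK+21]. Pull $i$ and then $j$ in each of two episodes, and call the rewards $(r_1,r_2)$ and $(r_1',r_2')$. Then $(r_1-r_1')(r_2-r_2')/2$ has mean $\Psi_{ij}$, even when $i=j$, and has sub-exponential norm at most $C$. By Bernstein's inequality, $C\xi^{-2}\log(2/p)$ episodes estimate $\Psi_{ij}$ to accuracy $\xi\le1$ with failure probability $p$. The same count suffices for a mean $\nu_j$.

**The procedure.** Let
$$\beta=\delta/8,\qquad N=\lfloor\beta^{-2}\rfloor+1,\qquad m=\lceil2|w|\delta^{-1}\log(2KN/\zeta)\rceil.$$
Draw $N$ batches of $m$ arms, all independently from $w/|w|$. For each drawn arm $l$, use fresh episodes to estimate its entire row by $(\bar\Psi_{lj})_j$. Also estimate all means and variances. We require accuracy $\beta^2/4$ for all $K(Nm+2)$ estimates, with total failure probability $\zeta/2$. This gives the stated episode count.

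To predict row $i$, start with $\tilde\Psi_{ij}=0$ for all $j$, and go through the batches in order. If the current batch contains an arm $l$ with $|\bar\Psi_{li}-\tilde\Psi_{il}|\ge2\beta$, take the first such arm and let $s$ be the sign of $\bar\Psi_{li}-\tilde\Psi_{il}$. Add $s\beta\bar\Psi_{lj}$ to $\tilde\Psi_{ij}$ for every $j$, and move to the next batch. If there is no such arm, stop.

Finally, return the estimated means and any covariance $\hat\Psi$ allowed by $\Theta_\lambda$ whose diagonal is within $\delta/2$ of the estimated variances and which satisfies
$$w\big(\{j:|\hat\Psi_{ij}-\tilde\Psi_{ij}|>\delta/2\}\big)\le\delta/2\qquad\text{for every }i.\tag{C.1}$$
If there is none, return $(0,I)$. By the triangle inequality, it suffices to show that the true $\Psi$ satisfies (C.1).

**Analysis.** Write $\Psi_{ij}=\langle v_i,v_j\rangle$ with $\|v_i\|\le1$. For row $i$, track a residual vector $e$ that starts at $v_i$ and is replaced by $e-s\beta v_l$ at each update. Suppose that all estimates are accurate. After at most $\beta^{-2}$ updates, $\tilde\Psi_{ij}$ is within $\beta/4$ of $\Psi_{ij}-\langle e,v_j\rangle$ for every $j$. In particular, $\bar\Psi_{li}-\tilde\Psi_{il}$ is within $\beta$ of $\langle e,v_l\rangle$.

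Each update therefore has $s\langle e,v_l\rangle\ge\beta$, and lowers $\|e\|^2$ by at least $\beta^2$. So the procedure stops at one of the $N$ batches. That batch is disjoint from $S=\{j:|\langle e,v_j\rangle|\ge3\beta\}$.

Before any batch is examined, the current set $S$ is determined by the earlier batches and their estimates, so it is independent of that batch. If $w(S)>\delta/2$, the batch misses $S$ with probability at most $e^{-m\delta/(2|w|)}\le\zeta/(2KN)$. A union bound over rows and batches shows that, with total failure probability at most $\zeta$, every row stops with $w(S)\le\delta/2$. For $j\notin S$ we have $|\Psi_{ij}-\tilde\Psi_{ij}|\le4\beta=\delta/2$. ∎

## D Lower Bounds and Separations

### D.1 Proof of Theorem 3.4

**The instance.** Let $N=\lceil K^{1-\lambda-\eta}\rceil$. Give each arm $j$ an independent label $z_j$, which is $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N\}$. The labels are fixed across episodes and define the prior. Arms in $F=\{j:z_j=0\}$ have independent standard normal means. Every other arm has
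$$\mu_j=\rho W_{z_j}+\sqrt\lambda Z_j,$$
where $W_1,\dots,W_N$ are further independent standard normals. This prior lies in $\Theta_\lambda$ and has zero mean and unit variances. With probability $1-o(1)$ we have $|F|=(1/2+o(1))K$.

**The oracle plays almost uniformly on $F$.** Let $\alpha=1-\lambda-\eta/2<\rho^2$. Choose $\chi>0$ so small that
$$\rho(1-\chi)>\sqrt\alpha\qquad\text{and}\qquad(1-\chi)^2+\frac{(\rho(1-\chi)-\sqrt\alpha)^2}{\lambda}\ge1+\chi .$$
Put $x=(1-\chi)\sqrt{2\log K}$ and $y=\sqrt{2\alpha\log K}$. Then $P(\max_iW_i>y)\le2K^{-\eta/2}$.

Every point of the convex set $\{(u,v):u\le y,\ \rho u+\sqrt\lambda v\ge x\}$ satisfies
$$u^2+v^2\ge u^2+\frac{(x-\rho u)^2}\lambda=x^2+\frac{(\rho x-u)^2}\lambda\ge2(1+\chi)\log K .$$
The set therefore lies in a half-plane of Gaussian measure at most $K^{-1-\chi}$. So the probability that some arm outside $F$ reaches $x$ is at most $2K^{-\eta/2}+K^{-\chi}$.

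When $|F|\ge K/3$, the probability that no arm in $F$ reaches $x$ is at most $e^{-K\bar\Phi(x)/3}=\exp(-K^{\Omega(1)})$. Hence $P(a^\star\notin F)\le K^{-2c}$ for some $c>0$ and large $K$. By a union bound over the $k\le K^c$ samples and by symmetry within $F$, the first action of $k\text{-TS}(\theta)$ is within $o(1)$ of uniform on $F$.

**An imitator identifies $F$.** Let $\hat p$ be the law of the output policy's first action, and let $\hat F=\{j:\hat p_j>1/K\}$. Each arm in $\hat F\triangle F$ contributes at least $(1-o(1))/K$ to the $\ell_1$ distance between $\hat p$ and the uniform law on $F$. On success, this distance is at most $1/4+o(1)$. Therefore
$$E|\hat F\triangle F|\le\Big(\frac34\cdot\frac14+\frac14+o(1)\Big)K=\Big(\frac7{16}+o(1)\Big)K.\tag{D.1}$$

**Identifying $F$ is expensive.** A *query* on two distinct arms reveals whether they share a nonzero label. Given the past of an episode, the law of the next reward depends only on the covariances among the arms pulled so far, including the current one. So the meta-learner can be simulated by a randomized algorithm that makes at most $TH^2/2$ queries. Let $n_j$ count the queries involving $j$. Then $\sum_jn_j\le TH^2$.

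Fix the simulation's randomness and all labels except $z_j$, and run it with $z_j=0$. Changing $z_j$ leaves the run unchanged unless the new label belongs to one of the at most $n_j$ arms compared with $j$. Thus
$$P(j\in\hat F\mid z_j\ne0)\ge P(j\in\hat F\mid z_j=0)-E[n_j\mid z_j=0]/N.$$
It follows that $P(j\in\hat F\triangle F)\ge\frac12-E[n_j]/N$. Summing over $j$ gives $E|\hat F\triangle F|\ge K/2-TH^2/N$. Together with (D.1), this yields $TH^2\ge(1/16-o(1))KN$. ∎

### D.2 Proof of Theorem 4.1

**Upper bound.** Obtain $\hat\theta$ with all entries accurate to $\delta$, as in Theorem 3.3(b). By Lemma A.1, under every policy the laws of $\tau_H$ under $\theta$ and $\hat\theta$ are within $CH^2\delta\log K$ in total variation. The total reward has second moment at most $CH^2\log K$ under both priors. By coupling and Cauchy–Schwarz,
$$|R(\theta,\mathsf{alg})-R(\hat\theta,\mathsf{alg})|\le CH^2\sqrt\delta\log K\quad\text{for every }\mathsf{alg}.$$
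Choose $\delta$ to make this $\varepsilon/2$, and output the Bayes-optimal policy for $\hat\theta$.

**Lower bound.** Let $\nu=0$, and let $\Psi$ agree with $I$ except that $\Psi_{ij}=\Psi_{ji}=-(1-\lambda)$ for one uniformly random pair $\{i,j\}$. After the first step, the posterior mean of arm $l$ is $\Psi_{a_1l}\,r_1/(1+\sigma^2)$. Put $v=(2\pi(1+\sigma^2))^{-1/2}$. The best two-step reward is $(2-\lambda)v$ if $a_1\in\{i,j\}$, and $v$ otherwise.

For $\varepsilon\le(1-\lambda)v/2$, a successful policy must start in $\{i,j\}$ with probability at least $1/2$. So the output starts there with overall probability at least $3/8$. The meta-learner's run can be coupled to its run under $\Psi=I$ until some episode pulls both $i$ and $j$, and the latter run is independent of $\{i,j\}$. Hence $3/8\le T/\binom K2+2/K$. ∎

### D.3 Proof of Theorem 4.2

**Packing.** We use a sign-matrix packing, as in [DMR20]. By the Gilbert–Varshamov bound, there are $e^{cK^2}$ symmetric matrices $S$ with zero diagonal, off-diagonal entries $\pm1$, and pairwise Frobenius distance at least $cK$. For $\xi\le\min\{1/2,1-\lambda\}$, let $\Psi_S=I+\xi S/K$. Its eigenvalues lie in $[1-\xi,1+\xi]$, so $(0,\Psi_S)\in\Theta_\lambda$.

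By [DMR18, Theorem 1.1], positive definite $\Psi,\Psi'$ satisfy
$$\mathrm{TV}\big(\mathcal N(0,\Psi)\,\|\,\mathcal N(0,\Psi')\big)\ge\tfrac1{100}\min\big\{1,\|\Psi^{-1/2}\Psi'\Psi^{-1/2}-I\|_F\big\}.$$
With $\xi=C\varepsilon$, our priors are thus more than $2\varepsilon$ apart. A successful estimate identifies $S$.

**Information per episode.** We may help the meta-learner by revealing $\mu_j$ exactly when $j$ is pulled. Suppose that a new arm $j$ is pulled after a set $A$ of arms. Under $\Psi=\Psi_S$, its conditional law is $\mathcal N(m,1-v)$, where
$$v=\Psi_{jA}\Psi_{AA}^{-1}\Psi_{Aj}\le\min\Big\{\frac12,\frac{2H\xi^2}{K^2}\Big\},\qquad m^2\le v\,\mu_A^\top\Psi_{AA}^{-1}\mu_A .$$
Its Kullback–Leibler divergence from $\mathcal N(0,1)$ is $\frac12(m^2-v-\log(1-v))\le\frac12(m^2+v)$.

The form $\mu_A^\top\Psi_{AA}^{-1}\mu_A$ is the sum of the squared standardized innovations seen so far in the episode. So it has expectation at most $H$, even under adaptive pulls. By the chain rule, the law of the entire transcript under $\Psi_S$ has divergence at most $2TH^3\xi^2/K^2$ from its law under $I$. Fano's inequality requires this to be at least $cK^2$, which gives $T\ge cK^4/(H^3\varepsilon^2)$. ∎
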